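\documentclass[journal,10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ca}{C_{\rm a}}
\newcommand{\Cb}{C_{\rm b}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\wm}{w^{(m)}_{\min}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\title{Approximability of the Minimum Pseudoweight of 3-Dimensional Turbo Codes and LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the minimum pseudoweight under linear programming (LP) decoding can be approximated in the worst case. We consider the rate-$1/3$ 3-dimensional turbo code (3D-TC) with $8$-state LTE constituent encoders and permeability rate $1/4$, with the two interleavers given as input. For block length $N$, we show that $N$ linear programs determine the minimum pseudoweight on the additive white Gaussian noise (AWGN) channel within a factor $\exp(O(\sqrt{\ln N\ln\ln N}))$. No polynomial-time algorithm attains a factor $\exp((\ln N)^{1/2-\epsilon})$, unless NP has randomized quasi-polynomial-time algorithms. The stopping distance, and the minimum AWGN pseudoweight over graph covers of a fixed degree $m\geq3$, cannot be approximated even within $N^{1/200}$, unless ${\rm NP}\subseteq{\rm BPP}$. The reductions pass through parity-check matrices with $M$ columns, column weights at most $3$, row weights at most $5$, and no restriction on the rate. For these matrices we prove that 1) the stopping distance is NP-hard to approximate within $M^{1-\epsilon}$, which is the optimal exponent, and 2) the minimum AWGN pseudoweight is NP-hard to approximate within any constant and, under the exponential time hypothesis, has no polynomial-time $M^{o(1)}$-approximation.
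\end{abstract}

\begin{IEEEkeywords}
3-dimensional turbo codes, fundamental cone, graph cover, hardness of approximation, LDPC codes, linear programming decoding, pseudoweight, stopping distance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} error floor of a turbo code (TC) \cite{ber93} can be lowered by passing some of its parity bits through a third encoder, called the \emph{patch}. The result is the 3-dimensional turbo code (3D-TC) \cite{ber09,ros11}. Under linear programming (LP) decoding \cite{fel03}, the high signal-to-noise ratio behavior of a given code on the additive white Gaussian noise (AWGN) channel is governed by its minimum pseudoweight $\wmin$ \cite{von05}. On the erasure channel, the corresponding parameter is the stopping distance $\hmin$.

Rosnes, Helmling, and Graell i Amat \cite{rhg} described the fundamental cone of 3D-TCs, analyzed the pseudocodewords of small cover degree, and searched for interleavers with large $\wmin$. Their values of $\wmin$ come from the heuristics of Chertkov and Stepanov \cite{che08,che11} and are upper bounds only. They point out that the task is a convex maximization over a polytope, a type of problem that is NP-hard in general. This leaves open whether the particular cones that come from codes are hard, and how much accuracy an efficient method can guarantee. The same questions arise for low-density parity-check (LDPC) codes, where exact computation has been limited to very short lengths \cite{cha05}.

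In this work, we answer these questions. For the rate-$1/3$ 3D-TC used in the experiments of \cite{rhg}, the best factor that can be guaranteed for $\wmin$ in polynomial time is
\[
\exp\bigl((\ln N)^{1/2\pm o(1)}\bigr),
\]
where $N$ is the block length. The algorithm is unconditional, and the lower bound assumes that NP has no randomized quasi-polynomial-time algorithms (Theorems~\ref{th:alg} and~\ref{th:3d}). Restricting the search to covers of a fixed degree $m\geq3$ makes the problem harder. Unless ${\rm NP}\subseteq{\rm BPP}$, a factor $N^{1/200}$ is then out of reach, and the same holds for $\hmin$. For LDPC matrices with $M$ columns and unrestricted rate, we show that $\hmin$ is NP-hard to approximate within $M^{1-\epsilon}$ (Theorem~\ref{th:stop}), and that $\wmin$ is NP-hard to approximate within any constant. Under the exponential time hypothesis (ETH), $\wmin$ has no polynomial-time $M^{o(1)}$-approximation (Theorem~\ref{th:awgn}). All of these lower bounds concern the worst case. They say nothing about random or algebraic interleavers.

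We are not aware of an earlier hardness result for the minimum AWGN pseudoweight. For Tanner graphs, Krishnan and Shankar \cite{kri07} proved that computing $\hmin$ is NP-hard. McGregor and Milenkovic \cite{mcg10} ruled out a logarithmic factor if ${\rm P}\neq{\rm NP}$, and a factor $2^{(\log M)^{1-\epsilon}}$ if NP has no quasi-polynomial-time algorithms. Our improvement comes from a new reduction to the problem of finding a lightest satisfying assignment of a monotone circuit, for which Dinur and Safra \cite{din04} gave a subpolynomial hardness factor. The reduction builds on two earlier ideas. Umans \cite{uma99} used dispersers to make a light assignment determine a short list of witnesses, in a model with nondeterministic circuits. Marx \cite{mar13} obtained monotonicity by taking a conjunction over hash functions, one of which has no collisions. We combine them by recovering the list one bit at a time.

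The paper is organized as follows. Section~\ref{sec:scheme} fixes the coding scheme and the notation. Section~\ref{sec:alg} gives the approximation algorithm. Hard parity-check matrices are constructed in Section~\ref{sec:ldpc}, and they are turned into interleaver pairs in Section~\ref{sec:embed}. Section~\ref{sec:concl} concludes the paper. The longer proofs are in the appendices.

\section{Coding Scheme and Pseudoweights}\label{sec:scheme}

Let $K$ be a multiple of $4$. The $K$ information bits enter the encoder $\Ca$ directly and the encoder $\Cb$ through the interleaver $\Pi$. Both encoders have generator $(1+D+D^3)/(1+D^2+D^3)$. Their parity bits at times divisible by $4$ are \emph{hidden}: they are permuted by $\Pi_{\rm c}$ and encoded by the patch $1/(1+D^2)$, which we regard as two accumulators of length $K/4$. The information bits, the remaining parity bits, and the output of the patch are transmitted, so $N=3K$. The encoders start in the zero state and are not terminated. Throughout, ``3D-TC'' means this code, and an instance is a pair $(\Pi,\Pi_{\rm c})$ given as tables.

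Assign nonnegative values to all transmitted and hidden bits, such that the values on the inputs and outputs of each constituent encoder form a nonnegative combination of its codewords. The transmitted part $\bom$ of such an assignment is a \emph{pseudocodeword}. These vectors form the fundamental cone, which has a description of linear size by trellis flows \cite[Sec.~VI]{rhg}. Norms and supports refer to the transmitted part.

A nonnegative vector is \emph{balanced} if each entry is at most the sum of the others. Equivalently, it is a nonnegative combination of binary vectors of weight $2$. The fundamental cone of a parity-check matrix $H$ consists of the nonnegative vectors that are balanced on the support of every row. A stopping set of $H$ is a set of columns that meets no row exactly once.

In both settings, let $w(\bom)=\norm{\bom}_1^2/\norm{\bom}_2^2$, and let $\wmin$ be its minimum over nonzero pseudocodewords. Stopping sets are exactly the supports $\chi(\bom)$ of pseudocodewords (for 3D-TCs, see \cite[Prop.~3]{rhg}), so $\hmin$ is the minimum of $|\chi(\bom)|$. A \emph{degree-$m$ pseudocodeword} is obtained by choosing $m$ codewords of each constituent code (or row), such that every shared bit is one equally often in all its constituents, and averaging. This is the same as projecting a codeword of a degree-$m$ cover. Let $\wm$ be the minimum of $w$ over these nonzero vectors. A minimum over the empty set is $\infty$. We have
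\begin{equation}\label{eq:basic}
\frac{\norm{\bom}_1}{\norm{\bom}_\infty}\leq w(\bom)\leq\min\Bigl\{|\chi(\bom)|,\frac{\norm{\bom}_1^2}{\norm{\bom}_\infty^2}\Bigr\},
\end{equation}
and therefore $\wm\geq\hmin/m$.

Any set of at least two positions can be covered exactly twice by three even subsets. To see this, split it into pairs and at most one triple, and use $11,11,00$ on pairs and $110,101,011$ on the triple. Hence, for a parity-check matrix,
\begin{equation}\label{eq:cover}
\hmin/m\leq\wm\leq\hmin\qquad(m\geq3).
\end{equation}

We call the time axes of $\Ca$, $\Cb$, and the two accumulators \emph{lines}. The \emph{sockets} are the inputs and hidden outputs of $\Ca$ and $\Cb$, and the inputs of the accumulators. The interleavers match the $3K$ sockets in pairs, called \emph{edges}. Every edge has at most one socket in the patch. Distances are time differences on a common line.

A codeword of $\Ca$ or $\Cb$ is a sum of \emph{error events} with disjoint spans. An event leaves the zero state once, and then either returns to it or lasts until the end of the block. The events of an accumulator are \emph{runs} of output ones. The \emph{endpoints} of a run are its nonzero inputs. There are two of them, at a distance equal to the length of the run, unless the run lasts until the end. We always represent a pseudocodeword by nonnegative weights on events and runs.

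\begin{lemma}\label{le:event}
In an error event of $\Ca$ or $\Cb$, any $28$ consecutive times of the span contain a nonzero socket. Every nonzero socket at a time before $K-60$ has two other nonzero sockets of the event within distance $60$.
\end{lemma}
\begin{IEEEproof}
The impulse response is a one followed by repetitions of $1110010$. Under zero input, the seven nonzero states form a single cycle with this output pattern. Since $4$ and $7$ are coprime, $28$ such steps produce a hidden one. This proves the first claim.

For the second claim, it now suffices to show that a terminated event has three nonzero sockets. Its input weight is at least $2$. If the weight is exactly $2$, the two ones are a multiple of $7$ apart. The first four parity bits are then ones, and one of them is hidden.
\end{IEEEproof}

An algorithm \emph{approximates within a factor $\rho$} if it returns a number between the minimum and $\rho$ times the minimum.

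\section{Approximation by Linear Programming}\label{sec:alg}

Let $\mu$ be the largest entry that occurs in a pseudocodeword with $\norm{\bom}_1=1$. One linear program per coordinate finds $\mu$ and a pseudocodeword $\bom^*$ attaining it. The number $1/\mu$ is the minimum max-fractional weight, a known lower bound on $\wmin$ \cite{fel03,von05}.

\begin{proposition}\label{pr:lp}
For a nonzero fundamental cone of length $N$,
\[
\wmin\leq w(\bom^*)\leq\min\{\sqrt N,1/\mu\}\cdot\wmin.
\]
\end{proposition}
\begin{IEEEproof}
By (\ref{eq:basic}), $\wmin\geq1/\mu$ and $w(\bom^*)\leq\min\{N,\mu^{-2}\}$. Finally, $\min\{N\mu,1/\mu\}\leq\sqrt N$.
\end{IEEEproof}

\begin{lemma}\label{le:upper}
Every 3D-TC has $1/\mu\leq\exp(O(\sqrt{\ln N\ln\ln N}))$, with a constant independent of the interleavers.
\end{lemma}

The proof, in Appendix~\ref{ap:upper}, combines short cycles in the interleaver, as in Breiling's distance bound \cite{bre04}, with the canonical completion of \cite{von05}. Proposition~\ref{pr:lp} now gives the following.

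\begin{theorem}\label{th:alg}
For every 3D-TC, $N$ linear programs of size $O(N)$ yield a pseudocodeword whose pseudoweight is within a factor $\exp(O(\sqrt{\ln N\ln\ln N}))$ of $\wmin$.
\end{theorem}

\section{Hard Parity-Check Matrices}\label{sec:ldpc}

In this section, a matrix is \emph{sparse} if its column weights are at most $3$ and its row weights are at most $5$. We place no condition on its rank.

\subsection{Rule Matrices}

A \emph{rule} $(u_0;U)$ consists of a variable $u_0$ and a set $U$ of at most two other variables. A set of variables is \emph{closed} if, for every rule, it meets $U$ whenever it contains $u_0$.

Given a system of rules, represent each variable by a path of columns, with consecutive columns joined by rows of weight $2$. For each rule, add a row containing one column of $u_0$ and two columns of each $u\in U$. No column is used by two rules. The number of columns of a variable is its \emph{multiplicity}. Unless stated otherwise, it is as small as possible. We call the result a \emph{rule matrix}. It is sparse.

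\begin{lemma}\label{le:rule}
Let $H$ be a rule matrix with $M$ columns.
\begin{enumerate}
\item Its pseudocodewords are the nonnegative vectors that are constant on each path and satisfy $\omega_{u_0}\leq2\sum_{u\in U}\omega_u$ for every rule. Its stopping sets correspond to the closed sets.
\item Suppose that no $U$ is empty. Then $\wmin\leq M$. If $\mathbf v\geq0$ violates each inequality of the cone by at most $\xi$, there is a pseudocodeword $\mathbf v'$ with $\mathbf v\leq\mathbf v'\leq\mathbf v+3M\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Rows of weight $2$ force equality. In the row of a rule, the inequality for a column of $u\in U$ holds because of the second column of $u$. Only the inequality for $u_0$ remains. The argument for stopping sets is the same.

2) The all-one vector is a pseudocodeword. The entries of $\mathbf v$ on a path differ by at most $M\xi$, so the maxima over the paths violate each rule by at most $2M\xi$. Adding $2M\xi$ to every maximum increases the left side of a rule by $2M\xi$ and the right side by at least $4M\xi$.
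\end{IEEEproof}

\subsection{Stopping Distance}

Monotone circuits below have AND and OR gates of fan-in two, and constants. We identify an assignment with its set of ones.

\begin{lemma}\label{le:mono}
For every integer $k\geq2$, there are a constant $a$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ in $n$ variables, with $n$ large, put $L=n^a$. The algorithm returns a monotone circuit with $Q$ inputs, $L\leq Q\leq L^{1+2/k}$, and at most $L^8$ nodes. If $\varphi$ is satisfiable, the circuit accepts a set of size at most $L^{1/k}$. Otherwise, it rejects every set of size less than $L$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:mono}.
\end{IEEEproof}

\begin{theorem}\label{th:stop}
For every $\epsilon>0$, it is NP-hard to distinguish sparse matrices with $M$ columns and $\hmin\leq M^\epsilon$ from those with $\hmin\geq M^{1-\epsilon}$. Consequently, $\hmin$, and $\wm$ for any fixed $m\geq3$, are NP-hard to approximate within $M^{1-\epsilon}$ for every $\epsilon>0$.
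\end{theorem}
\begin{IEEEproof}
Arrange copies of the circuit of Lemma~\ref{le:mono} in a tree with $k$ levels. Each input of a copy above the last level is identified with the output of a new copy. The nodes are the variables. An OR gate $u_0$ of $u,u'$ gives the rule $(u_0;\{u,u'\})$. An AND gate gives $(u_0;\{u\})$ and $(u_0;\{u'\})$, and a constant zero gives $(u_0;\emptyset)$. In addition, every other node $u$ of a copy with output $r$ gives the rule $(u;\{r\})$.

Each copy accounts for at most $9L^8$ columns, and there are at most $2Q^{k-1}$ copies. Thus, for large $n$,
\[
L^k\leq Q^k\leq M\leq L^8Q^k\leq L^{k+10}.
\]

Suppose that $\varphi$ is satisfiable, and let $X$ be an accepted set of size at most $L^{1/k}$. In the top copy, select the nodes that evaluate to one on $X$. Do the same, recursively, in the copies attached to the selected inputs. The selected set is closed and involves at most $L$ copies. Hence $\hmin\leq9L^9\leq M^{10/k}$.

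Suppose that $\varphi$ is unsatisfiable. By the additional rules, a nonempty closed set contains the top output. If a closed set contains the output of a copy, then that copy accepts the inputs in the set, so there are at least $L$ of them. It follows that $\hmin\geq L^k\geq M^{1-10/k}$.

Now take $k\geq10/\epsilon$. The last assertion follows from (\ref{eq:cover}), after decreasing $\epsilon$.
\end{IEEEproof}

A factor $M$ is trivial, so the exponent is optimal. The tree of circuits also shows that the lightest satisfying assignment of a monotone circuit of size $s$ is NP-hard to approximate within $s^{1-\epsilon}$.

\subsection{AWGN Pseudoweight}

By Proposition~\ref{pr:lp}, Theorem~\ref{th:stop} cannot extend to $\wmin$ unless ${\rm P}={\rm NP}$. We need a reduction that also controls pseudocodewords with very small entries.

A \emph{min-sum circuit} is a layered circuit on the nonnegative reals. Every gate takes the sum or the minimum of one or two nodes of the preceding layer. The inputs form layer $0$ and the outputs form layer $\Delta$. Let $F$ be the map it computes, and let positive integers $G,G'$ be given with it. The circuit is
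\begin{itemize}
\item \emph{concentrating} if, for some binary $\mathbf p$ of weight $G$, at least $G'$ entries of $F(\mathbf p)$ are at least $1$;
\item \emph{$\delta$-diffusing}, where $0<\delta\leq1$, if $\norm{\mathbf y}_2^2\leq\delta G'$ whenever $0\leq\mathbf y\leq F(\mathbf p)$, $\norm{\mathbf p}_1\leq G$, and $\norm{\mathbf y}_1\leq G'$.
\end{itemize}

\begin{lemma}\label{le:weight}
From a min-sum circuit with $s$ nodes and a number $\delta$, one can compute a number $W$ and a rule matrix with no empty $U$, in time polynomial in $s,G,G',2^\Delta,1/\delta$. If the circuit is concentrating, then $\wmin\leq9W$. If it is $\delta$-diffusing, then $\wmin\geq W/(3\delta)$.
\end{lemma}
\begin{IEEEproof}
Add layers of identity gates until $2^\Delta\geq G/\delta$. A sum gate $u_0$ with argument set $U$ gives the rule $(u_0;U)$. A minimum gate gives $(u_0;\{u\})$ for each argument $u$. Put
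\[
T=\lceil6s4^\Delta G/\delta\rceil,\qquad W=TGG'.
\]
Give each input multiplicity $2^\Delta TG'$ and each output multiplicity $TG$. The internal nodes use at most $6s$ columns in total.

For a node $u$ in layer $i$, write $\omega_u=2^{i-\Delta}x_u$. The rules say exactly that $x_u$ is at most the gate function of its arguments. Let $\mathbf p$ and $\mathbf y$ be the restrictions of $\mathbf x$ to the inputs and outputs. Their contributions to $\norm{\bom}_1$ are $TG'\norm{\mathbf p}_1$ and $TG\norm{\mathbf y}_1$.

In the concentrating case, evaluate the circuit on the given $\mathbf p$, truncate all values at $1$, and set all but $G'$ outputs of value $1$ to zero. This gives $\norm{\bom}_1\leq2W+6s\leq3W$ and $\norm{\bom}_2^2\geq W$.

In the diffusing case, scale any nonzero pseudocodeword to $\norm{\bom}_1=W$. Then $\norm{\mathbf p}_1\leq G$, $\norm{\mathbf y}_1\leq G'$, and $\mathbf y\leq F(\mathbf p)$. Internal entries are at most $2^\Delta G$. Summing over outputs, inputs, and internal nodes gives
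\[
\norm{\bom}_2^2\leq\delta W+2^{-\Delta}GW+6s4^\Delta G^2\leq3\delta W .
\]
\end{IEEEproof}

\begin{lemma}\label{le:circuits}
The following reductions are deterministic.
\begin{enumerate}
\item Given a 3-CNF formula of size $n$ and an integer $k\geq1$, one can construct in time $n^{O(k)}$ a min-sum circuit with $G,G',2^\Delta\leq n^{O(k)}$. It is concentrating if the formula is satisfiable, and $2^{-k}$-diffusing otherwise.
\item There is an absolute constant $c$ such that the following holds for each fixed $k\geq3$. Given a $k$-partite graph on $n$ vertices, one can construct in time $O_k(n^c)$ a min-sum circuit with $G,G',2^\Delta=O_k(n^c)$. It is concentrating if the graph has a $k$-clique. Otherwise, it is $\delta$-diffusing with $\delta=O_k(n^{-1/(k(3k+9))})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:circuits}.
\end{IEEEproof}

\begin{theorem}\label{th:awgn}
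For sparse matrices with $M$ columns, $\wmin$ is NP-hard to approximate within any constant factor. Under ETH, no polynomial-time algorithm approximates it within a factor $M^{o(1)}$.
\end{theorem}
\begin{IEEEproof}
Part 1 of Lemma~\ref{le:circuits}, with constant $k$, and Lemma~\ref{le:weight} give a gap of $2^k/27$. Part 2 gives $M=O_k(n^{c'})$, with $c'$ absolute, and a gap that is a positive power of $n$ for every fixed $k$. A polynomial-time $M^{o(1)}$-approximation would therefore decide $k$-clique in time $O_k(n^{c''})$, with $c''$ independent of $k$. This contradicts ETH \cite{ipz01,che06}.
\end{IEEEproof}

\section{From Parity-Check Matrices to Interleaver Pairs}\label{sec:embed}

We now plant a sparse matrix $H$ with $M\geq60$ columns in a 3D-TC. Choose integers $\Lambda$ and $P$ with $M\leq\Lambda\leq P$ and $4\mid P$, and put $K=P^{100}$.
\begin{enumerate}
\item For $j=1,\dots,M$, let $\Pi$ fix the times $100j$ and $100j+28$. The input with ones at these two times gives a terminated event in each of $\Ca$ and $\Cb$. We call these the \emph{events of column $j$}. Each has six hidden ones, at offsets $0,8,16,20,24,28$. These twelve bits are the \emph{ports} of column $j$.
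\item For each nonzero row of $H$, form a \emph{cluster} containing one port of every column in the row, using no port twice. The unused ports of each column, of which there are at least nine, form one more cluster.
\item Let $\Pi_{\rm c}$ map each cluster to consecutive inputs of the first accumulator, followed by $\Lambda+1$ inputs that receive no port. There are at most $4M$ clusters, so they fit.
\item Complete $\Pi$ and $\Pi_{\rm c}$ independently and uniformly at random.
\end{enumerate}
The edges fixed in steps 1--3, and their sockets, are \emph{planted}. All other edges and sockets are \emph{free}. Write $C$ for the resulting code. The proposition below rests on the fact that light pseudocodewords are zero, or nearly zero, on all free edges.

\begin{proposition}\label{pr:embed}
Every completion satisfies $\wmin(C)=O(\wmin(H))$ and, for $m\geq3$,
\[
\max\{\hmin(C),\wm(C)\}=O(\hmin(H)).
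\]
Moreover, the following hold with probability $1-o(1)$ as $M\to\infty$.
\begin{enumerate}
\item If $\Lambda=M$ and $P=4M$, then
\[
\hmin(C)\geq\min\{M,\hmin(H)\}.
\]
\item If $H$ is a rule matrix with no empty $U$, $\Lambda=M^{10}$, and $P=(4\Lambda)^{\lceil24\ln\Lambda\rceil+1}$, then
\[
\wmin(C)=\Omega(\wmin(H)).
\]
\end{enumerate}
All implied constants are absolute.
\end{proposition}

The proof is given in Appendix~\ref{ap:embed}. In part 2 we have $\ln N=O(\ln^2M)$. This is the source of the exponent $1/2$ below.

\begin{theorem}\label{th:3d}
Consider 3D-TCs of block length $N$, with the interleaver pair as input.
\begin{enumerate}
\item Let $\epsilon>0$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm approximates $\wmin$ within $\exp((\ln N)^{1/2-\epsilon})$.
\item Unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial-time algorithm approximates $\hmin$, or $\wm$ for a fixed $m\geq3$, within $N^{1/200}$.
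\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Apply part 1 of Lemma~\ref{le:circuits} with $k=\lceil\ln n\rceil^b$, for a constant integer $b$. Then apply Lemma~\ref{le:weight} and part 2 of Proposition~\ref{pr:embed}. We obtain $\ln M=O(k\ln n)$, and hence $\ln N=O((\ln n)^{2b+2})$. With probability $1-o(1)$, the satisfiable and unsatisfiable cases are separated by known thresholds with ratio $\Omega(2^k)$. If $b/(2b+2)>1/2-\epsilon$, this ratio exceeds $\exp((\ln N)^{1/2-\epsilon})$ for large $n$. The reduction takes quasi-polynomial time.

2) Apply Theorem~\ref{th:stop} with $\epsilon=1/5$, and then part 1 of Proposition~\ref{pr:embed}. In the satisfiable case, $\hmin(C)$ and $\wm(C)$ are $O(M^{1/5})$. In the other case, with probability $1-o(1)$, both are at least $M^{4/5}/m$. The ratio is $\Omega(M^{3/5}/m)$, while $N^{1/200}=O(M^{1/2})$.
\end{IEEEproof}

We remark that the patch is essential for both parts. A conventional TC has minimum distance $O(\log N)$ \cite{bre04}, so all three parameters are trivially approximable within $O(\log N)$.

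\section{Conclusion}\label{sec:concl}

In this work, we showed that the worst-case approximability of the minimum AWGN pseudoweight of the rate-$1/3$ 3D-TC is $\exp((\ln N)^{1/2\pm o(1)})$, assuming that NP has no randomized quasi-polynomial-time algorithms. Thus, no efficient search heuristic can have a substantially better guarantee for all interleavers than the one obtained from $N$ linear programs. For sparse parity-check matrices, we obtained the optimal hardness exponent for the stopping distance and, under ETH, ruled out subpolynomial factors for the AWGN pseudoweight.

Two exponents remain undetermined. The value $1/200$ in Theorem~\ref{th:3d} was not optimized. For $\wmin$ of sparse matrices, Proposition~\ref{pr:lp} attains $M^{1/2}$, and we do not know whether every factor $M^\epsilon$ is attainable with a running time whose exponent depends on $\epsilon$.

\appendices

\section{Proof of Lemma~\ref{le:upper}}\label{ap:upper}

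We may assume that $K$ is large. Cut the lines of $\Ca$ and $\Cb$ into windows of $21$ times, and split each window into seven triples $\{t,t+7,t+14\}$. Join two triples by an edge for every information bit they share. This bipartite multigraph has at most $2K/3$ vertices and at least $K-40$ edges.

As long as $0.8K$ edges remain, the average degree is at least $2.4$, so there is a cycle of length $O(\log K)$ \cite{ahl02}. The cycle has two edges at each triple it visits. Two input ones at distance $7$ or $14$ give a terminated event. Hence, the cycle defines a codeword of the outer TC that is supported in the visited windows. Delete all edges that meet these windows, and repeat. We obtain $J=\Omega(K/\log K)$ outer codewords with disjoint supports and weights at most $d=O(\log K)$. Call their hidden ones \emph{terminals}, and place these at their inputs of the patch.

Let $b=\lceil\exp(\sqrt{\ln K\ln\ln K})\rceil$. Cut the accumulators into blocks of length at most $B=\lceil bK/J\rceil$, using at most $J/(2b)+2$ blocks. While some block contains between $1$ and $b$ terminals, discard the codewords to which they belong. This happens at most once per block, so at most $J/2+2b<J$ codewords are discarded. Split the remaining terminals of each nonempty block into groups of size between $b+1$ and $2b+1$.

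Call two remaining codewords adjacent if they have terminals in a common group. This graph has degree at most $2bd$. Fix one vertex, and give codeword $j$ the weight $v_j=b^{-i}$, where $i$ is its distance from that vertex. The weight is zero if there is no path. Within a group, each value is at most $b$ times any other, so the group is balanced. It can therefore be realized by runs of length at most $B$.

We obtain a pseudocodeword with $\norm{\bom}_\infty\geq1$ and $\norm{\bom}_1\leq d(1+B)\sum_jv_j$. With $R=\lceil\ln K/\ln b\rceil$,
\[
\sum_jv_j\leq\sum_{i=0}^R(2d)^i+Jb^{-R}\leq(2d)^{R+1}.
\]
Since $B=O(b\log K)$, it follows that
\[
\ln(1/\mu)=O(\ln b+R\ln\ln K)=O(\sqrt{\ln K\ln\ln K}).
\]

\section{Proof of Lemma~\ref{le:mono}}\label{ap:mono}

We use the expanders of Guruswami, Umans, and Vadhan \cite[Thm.~1.3]{guv09}. For a fixed $\beta>0$ and any $K_0\leq N_0$, they give a bipartite graph with $N_0$ left vertices, left degree $d=O((\log N_0\log K_0)^{1+1/\beta})$, and $Q\leq d^2K_0^{1+\beta}$ right vertices. Every set of $i\leq K_0$ left vertices has at least $di/2$ neighbors. The neighbors of a vertex are computable in time polynomial in $\log N_0$.

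Take $\beta=1/k$ and $K_0=2L$. Let the left vertices be the nonempty binary strings of length at most $n$, and write $\Gamma(s)$ for the neighborhood of $s$. Any $2L$ strings have at least $L$ neighbors, and in particular $Q\geq L$. Choose $a$ so large that, for large $n$,
\begin{itemize}
\item $nd\leq L^{1/k}$ and $Q\leq L^{1+2/k}$;
\item each predicate ``$r\notin\Gamma(s)$'' has a Boolean circuit of size at most $L$.
\end{itemize}

The inputs of our circuit are $X_1,\dots,X_Q$, identified with a set $X$ of right vertices. Let $\mathcal L_i$ be the set of strings of length $i$ all of whose nonempty prefixes $s$ satisfy $\Gamma(s)\subseteq X$. The circuit will keep track of these lists through hash values.

\emph{Construction.} Choose a prime $q$ with $2nL^2<q\leq4nL^2$. For $\alpha\in\Fq$, define $f_\alpha$ on strings by $f_\alpha(\text{empty})=0$ and $f_\alpha(sc)=\alpha f_\alpha(s)+c$, for $c\in\{0,1\}$.

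By De Morgan's laws, a Boolean circuit in a string $s$ can be rewritten, at a constant factor in size, as a monotone circuit in variables $B(j,b)$. The new circuit gives the correct value when $B(j,b)$ is the indicator of $s_j=b$. Let $T_{i,c,r}$ be this version of the predicate ``$r\notin\Gamma(sc)$'' for $|s|=i-1$. Let $T_\varphi$ be this version of $\varphi$.

For each $\alpha$, we build gates $A_{i,z}$ and $B_{i,z}(j,b)$, where $z\in\Fq$ and $1\leq j\leq i$. Put $A_{0,0}=1$, and $A_{0,z}=0$ for $z\neq0$. For $i=1,\dots,n$, define
\begin{align*}
E_{i,z,c}&=A_{i-1,z}\wedge\bigwedge_{r=1}^Q\bigl(X_r\vee T_{i,c,r}(B_{i-1,z})\bigr),\\
A_{i,z'}&=\bigvee_{\alpha z+c=z'}E_{i,z,c},\\
B_{i,z'}(j,b)&=\bigvee_{\alpha z+c=z'}E_{i,z,c}\wedge B_{i-1,z}(j,b).
\end{align*}
The disjunctions range over pairs $(z,c)$. For $j=i$, the last factor stands for the indicator of $b=c$. The \emph{output for $\alpha$} is $\bigvee_z(A_{n,z}\wedge T_\varphi(B_{n,z}))$. The circuit is the conjunction of these outputs over all $\alpha$. It has $O(q^2nQL)\leq L^8$ nodes, for $a$ large.

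\emph{Analysis.} We make two claims.
\begin{enumerate}
\item For every $\alpha$ and every $s\in\mathcal L_i$, the gates $A_{i,f_\alpha(s)}$ and $B_{i,f_\alpha(s)}(j,s_j)$, $j\leq i$, equal one.
\item If $f_\alpha$ is injective on each of $\mathcal L_1,\dots,\mathcal L_n$, then no other $A$ or $B$ gate for $\alpha$ equals one.
\end{enumerate}
The first claim follows by induction on $i$ from the monotonicity of $T_{i,c,r}$. For the second, suppose that $E_{i,z,c}=1$. By induction, $z=f_\alpha(s)$ for a unique $s\in\mathcal L_{i-1}$, and the gates $B_{i-1,z}$ encode exactly $s$. The circuits $T_{i,c,r}$ then give correct values, so $\Gamma(sc)\subseteq X$ and $sc\in\mathcal L_i$. The gates that $E_{i,z,c}$ turns on at stage $i$ are thus those listed for $sc$ in the first claim.

If $s$ satisfies $\varphi$, let $X$ be the union of the neighborhoods of its nonempty prefixes. Then $|X|\leq nd\leq L^{1/k}$ and $s\in\mathcal L_n$. By the first claim, the circuit accepts.

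If $|X|<L$, the lists $\mathcal L_1,\dots,\mathcal L_n$ contain fewer than $2L$ strings in total. Two distinct strings of equal length collide for fewer than $n$ values of $\alpha$. Since $q>2nL^2$, some $f_\alpha$ is injective on every list. By the second claim, the output for this $\alpha$ is one only if $\mathcal L_n$ contains a satisfying assignment. Thus, the circuit rejects if $\varphi$ is unsatisfiable.

\section{Proof of Lemma~\ref{le:circuits}}\label{ap:circuits}

Sums and minima of many terms are computed by binary trees, padded with identity gates to obtain layers.

\subsection{Part 1}

By the PCP theorem and parallel repetition \cite{alm98,raz98}, there is a fixed alphabet $\Sigma$ with the following property. A formula can be reduced in polynomial time to a bipartite graph with edge set $\mathcal E$ and relations $R_e\subseteq\Sigma^2$. If the formula is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, no labeling satisfies more than $1/16$ of them.

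Put $d=8|\Sigma|^2$, $G=|\mathcal E|^d$, and $G'=|\mathcal E|$. For each $g\in\mathcal E^d$, introduce one input for every labeling of the vertices that occur in $g$. Let $|p_g|$ be the sum of these inputs. Let $p_g(u,a)$ be the sum of those that give the vertex $u$ the label $a$. For each $e=uv$ and $(a,b)\in R_e$, introduce an output equal to the minimum of
\begin{itemize}
\item $|p_g|$ over all $g$,
\item $p_g(u,a)$ over all $g$ in which $u$ occurs, and
\item $p_g(v,b)$ over all $g$ in which $v$ occurs.
\end{itemize}
A labeling that satisfies all edges shows that this circuit $F$ is concentrating. The tuples serve a purpose similar to fortification \cite{mos14}: they prevent the input mass from gathering on a few vertices.

Suppose that the formula is unsatisfiable and that $\norm{\mathbf p}_1\leq G$. The average of $|p_g|$ is at most $1$, so every output is at most $1$. Call $u$ \emph{large} if $|p_g|>2$ for all $g$ in which it occurs. Let $\theta$ be the fraction of edges with a large end. By Markov's inequality, $1-(1-\theta)^d\leq1/2$, so $\theta\leq1/d$. These edges contribute at most $|\Sigma|^2G'/d=G'/8$ to $\norm{F(\mathbf p)}_2^2$.

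For each vertex $u$ that is not large, choose a tuple $g$ containing it with $|p_g|\leq2$, and put $x_u(a)=p_g(u,a)/2$. Then $\sum_ax_u(a)\leq1$. If neither $u$ nor $v$ is large, the square of the output $(uv,a,b)$ is at most $4x_u(a)x_v(b)$. Choosing independent labels with probabilities at least $x_u(a)$ shows that these outputs contribute at most $4G'/16$. By homogeneity, for all $\mathbf p\geq0$,
\begin{equation}\label{eq:norm}
\norm{F(\mathbf p)}_2\leq\kappa\norm{\mathbf p}_1,\qquad\kappa=\sqrt{G'/2}\,/\,G.
\end{equation}

We amplify the gap by taking products, as is customary for operator norms \cite{bha11}. Let $F_1=F$. The inputs and outputs of $F_k$ are $k$-tuples of inputs and outputs of $F$. To evaluate it, first compute $\mathbf z(\cdot,i)=F_{k-1}(\mathbf p(\cdot,i))$ for every input $i$ of $F$. Then apply $F$ to $\mathbf z(o,\cdot)$ for every output $o$ of $F_{k-1}$. By (\ref{eq:norm}), the triangle inequality, and induction,
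\begin{align*}
\norm{F_k(\mathbf p)}_2&\leq\kappa\Bigl\lVert\sum_i\mathbf z(\cdot,i)\Bigr\rVert_2\\
&\leq\kappa\sum_i\norm{\mathbf z(\cdot,i)}_2\leq\kappa^k\norm{\mathbf p}_1.
\end{align*}
Thus, $F_k$ is $2^{-k}$-diffusing with parameters $G^k$ and $(G')^k$. In the satisfiable case, $F_k(\mathbf p^{\otimes k})=F(\mathbf p)^{\otimes k}$ shows that it is concentrating. Its size is $n^{O(k)}$ and its depth is $O(k\log n)$.

\subsection{Part 2}

Let the parts of the graph be $V_1,\dots,V_k$. Choose a prime $q$ with $n^{1/k}\leq q\leq2n^{1/k}$, and identify the vertices with distinct polynomials over $\Fq$ of degree less than $k$. The inputs are the edges of the graph. For $\alpha\in\Fq$ and $\mathbf t\in\Fq^k$, define
\[
F_{\alpha,\mathbf t}(\mathbf p)=\min_{i<j}\ \sum_{\substack{uv:\ u\in V_i,\ v\in V_j\\u(\alpha)=t_i,\ v(\alpha)=t_j}}p_{uv}.
\]
Omit the outputs that involve an empty sum. We call the range of each sum a \emph{fiber}. Put $G=\binom k2$ and $G'=q$. Since $q^{k+1}=O_k(n^2)$, the size bounds hold. A clique gives one output equal to $1$ for each $\alpha$, so the circuit is then concentrating.

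Suppose that there is no clique, and let $\mathbf p,\mathbf y$ be as in the definition of a diffusing circuit. Put $\eta=q^{-1/3}$ and $\tau=q^{-1/(3k+9)}$. An edge is \emph{heavy} if its value is at least $\eta$, and \emph{light} otherwise. Call $\alpha$ \emph{bad} if two distinct ends of heavy edges take the same value at $\alpha$, or if the light edges of some fiber have total value at least $\tau$.

Heavy edges have at most $2G/\eta$ ends, and two polynomials agree at fewer than $k$ points. The first event therefore has probability $O_k(q^{-1/3})$ for a uniform $\alpha$. The sum over all fibers of the squared light mass has expectation at most $\eta G+G^2k/q$. The second event therefore has probability $O_k(q^{-1/3}\tau^{-2})$.

If $\alpha$ is not bad and $F_{\alpha,\mathbf t}\geq\tau$, each of the $G$ fibers contains a heavy edge. The ends of these edges in $V_i$ all have value $t_i$, so they coincide. This would give a clique. Hence, outputs of size at least $\tau$ occur only for bad $\alpha$. For any $\alpha$, there are at most $(G/\tau)^k$ such outputs, because each $t_i$ has at most $G/\tau$ possible values. Every output is at most $G$. Therefore,
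\[
\norm{\mathbf y}_2^2\leq\tau q+O_k\bigl(q\cdot q^{-1/3}\tau^{-k-2}\bigr)=O_k(\tau q).
\]

\section{Proof of Proposition~\ref{pr:embed}}\label{ap:embed}

\subsection{Upper Bounds}

Let $\mathbf v$ be a pseudocodeword of $H$. Give both events of column $j$ the weight $v_j$. The port values in each cluster are balanced, so they are realized by runs inside the cluster. Clusters have at most twelve ports. We obtain a pseudocodeword of $C$ with $\norm{\bom}_1=O(\norm{\mathbf v}_1)$ and $\norm{\bom}_2\geq\norm{\mathbf v}_2$.

Next, let $S$ be a stopping set of $H$. In $\Ca$ and in $\Cb$, take two copies of the sum of the events of the columns in $S$. Every cluster contains either no port of $S$ or at least two. The three even subsets used for (\ref{eq:cover}) thus give three codewords of the patch, supported inside the clusters, that cover each of these ports twice. Padding with zero codewords gives a degree-$m$ pseudocodeword with support of size $O(|S|)$. By (\ref{eq:basic}), its pseudoweight is also $O(|S|)$.

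\subsection{Expansion of the Free Edges}

The \emph{anchors} are the planted sockets and the last times of the four lines. There are $O(M)$ of them. Given a set $\mathcal F$ of free edges, split their sockets into \emph{chains}. A chain is a maximal set on one line in which consecutive members are at distance at most $2\Lambda$. A chain is \emph{isolated} if none of its members is within $2\Lambda$ of an anchor.

\begin{lemma}\label{le:chain}
With probability $1-o(1)$, every set $\mathcal F$ of at most $P$ free edges has at least $\frac{11}{12}|\mathcal F|$ isolated chains.
\end{lemma}
\begin{IEEEproof}
We count possible violating sets of size $e\geq1$. List their $2e$ sockets so that each one either starts an isolated chain or lies within $2\Lambda$ of an anchor or an earlier socket. There are $4^e$ ways to assign these two types. A socket of the first type has at most $3K$ choices, and there are fewer than $11e/12$ of them. A socket of the second type has $O((M+e)\Lambda)=O(P^2)$ choices. The sockets can be paired in at most $(2P)^e$ ways.

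Any $e$ prescribed free edges are all present with probability at most $(4/K)^e$. The failure probability is therefore at most
\[
\sum_{e\geq1}\bigl(O(P^5)K^{-1/12}\bigr)^e=o(1),
\]
since $K=P^{100}$.
\end{IEEEproof}

From now on, assume the conclusion of Lemma~\ref{le:chain}. Call an event of $\Ca$ or $\Cb$ \emph{pure} if all its nonzero sockets are planted. Each interval $[100j,100j+28]$ is followed by at least $71$ times without planted sockets. By Lemma~\ref{le:event}, the pure events are exactly the events of the columns.

\subsection{Part 1}

Let $\bom\neq\mathbf0$ have support of size at most $M=\Lambda$, and let $\mathcal F$ be the set of free edges with positive value. Every nonzero accumulator input is next to a nonzero output, so $|\mathcal F|\leq2M\leq P$. Every run of positive weight has length at most $\Lambda$.

An isolated chain in the patch thus has at least two members. By Lemma~\ref{le:event}, an isolated chain in $\Ca$ or $\Cb$ has at least three. Each edge has at most one socket in the patch, so the number of isolated chains is at most $(\frac12+\frac13)|\mathcal F|$. Lemma~\ref{le:chain} now forces $\mathcal F=\emptyset$.

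All events of positive weight are therefore pure, and all runs of positive weight stay inside a cluster. Let $v_j$ be the value of information bit $100j$. Every port of column $j$ has value $v_j$, and every cluster is balanced. Hence, $\mathbf v$ is a nonzero pseudocodeword of $H$, and $|\chi(\bom)|\geq|\chi(\mathbf v)|\geq\hmin(H)$.

\subsection{Part 2}

We first need a weighted version of the preceding argument. It repeats one expansion step over many scales, in the spirit of the spread boosting of \cite{glr10}.

\begin{lemma}\label{le:small}
With the parameters of part 2, if $\norm{\bom}_1=1$, then every free edge has value at most $15/\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $x_e$ be the value of a free edge $e$. We use the same notation for its sockets. A run has at most two endpoints and at least one output, so $\sum_ex_e\leq2$. For $\tau\geq2/P$, put
\[
y_e=\max\{x_e-\tau,0\},\qquad\sigma(\tau)=\sum_ey_e.
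\]
At most $P$ of the $y_e$ are positive.

Order the free sockets by $y$, breaking ties in a fixed way. A \emph{peak} is a free socket $s$ with $y_s>0$ that has no anchor and no larger socket within distance $2\Lambda$. For $t\geq0$, the largest member of each isolated chain of $\{e:y_e>t\}$ is a peak with $y_s>t$. Applying Lemma~\ref{le:chain} and integrating over $t$ gives
\begin{equation}\label{eq:peaks}
\tfrac{11}{12}\sigma(\tau)\leq\sum_{s\ \rm peak}y_s.
\end{equation}

For a peak $s$, let $\mathcal N(s)$ be the set of sockets within distance $\Lambda$ of $s$, including $s$. These sets are disjoint and consist of free sockets.

If $s$ is in $\Ca$ or $\Cb$, Lemma~\ref{le:event} gives $\sum_{s'\in\mathcal N(s)}x_{s'}\geq3x_s$. Since $|\mathcal N(s)|\leq6\Lambda$, we obtain
\[
y_s\leq\tfrac13\sum_{s'\in\mathcal N(s)}y_{s'}+\min\{y_s,2\Lambda\tau\}.
\]
If $s$ is in the patch, let $\ell_s$ be the total weight of runs longer than $\Lambda$ with endpoint $s$. Then $\sum_{s'\in\mathcal N(s)}x_{s'}\geq2x_s-\ell_s$ and $|\mathcal N(s)|\leq3\Lambda$, so
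\[
y_s\leq\tfrac12\sum_{s'\in\mathcal N(s)}y_{s'}+\min\{y_s,2\Lambda\tau\}+\tfrac12\ell_s.
\]

Runs longer than $\Lambda$ have total weight at most $1/\Lambda$. Moreover,
\[
\sum_e\min\{y_e,2\Lambda\tau\}\leq\sigma(\tau)-\sigma(3\Lambda\tau).
\]
Summing over the peaks and using (\ref{eq:peaks}), we get
\[
\tfrac{11}{12}\sigma(\tau)\leq\tfrac56\sigma(\tau)+2\bigl(\sigma(\tau)-\sigma(3\Lambda\tau)\bigr)+1/\Lambda,
\]
that is, $\sigma(3\Lambda\tau)\leq\frac{23}{24}\sigma(\tau)+\frac1{2\Lambda}$.

Start at $\tau=2/P$ and apply this $R=\lceil24\ln\Lambda\rceil$ times. The final threshold $2(3\Lambda)^R/P$ is at most $1/\Lambda$. Hence,
\[
\sigma(1/\Lambda)\leq2(23/24)^R+12/\Lambda\leq14/\Lambda,
\]
which proves the lemma.
\end{IEEEproof}

Let $\norm{\bom}_1=1$, and let $v_j$ be the value of information bit $100j$. Then $\norm{\mathbf v}_1\leq1$. We compare $\bom$ with the vector built from $\mathbf v$.

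Consider an event that is not pure and whose span contains the time $t$. It has a nonzero free socket within distance $100$ of $t$. This is clear if the span has length at most $100$. Otherwise, the span contains $100$ consecutive times that include $t$. Among them are $28$ consecutive times without planted sockets, and Lemma~\ref{le:event} applies. By Lemma~\ref{le:small}, such events have total weight $O(1/\Lambda)$. Thus, up to an error $O(1/\Lambda)$, every bit of the outer TC has value $v_j$ if it lies in the support of an event of column $j$, and value zero otherwise.

Next, consider the runs that cover or end at a given time of an accumulator and do not have two endpoints in one cluster. Those longer than $M^5$ have total weight at most $M^{-5}$. Each shorter one has a free endpoint within distance $M^5$, so together they have weight $O(M^5/\Lambda)=O(M^{-5})$.

Two conclusions follow. First, $\mathbf v$ violates each inequality of the cone of $H$ by $O(M^{-5})$. By Lemma~\ref{le:rule}, there is a pseudocodeword $\mathbf v'\geq\mathbf v$ of $H$ with $\norm{\mathbf v'}_1\leq1+O(M^{-3})\leq2$. Hence,
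\[
\norm{\mathbf v}_2^2\leq\norm{\mathbf v'}_2^2\leq4/\wmin(H).
\]
Second, up to an error $O(M^{-5})$, a patch output is zero outside the clusters, and inside a cluster it is at most the sum of the $v_j$ over the ports of that cluster.

We can therefore write $\bom=\mathbf a+\mathbf r$ with $\mathbf a,\mathbf r\geq0$, $\norm{\mathbf a}_2^2=O(\norm{\mathbf v}_2^2)$, and $\norm{\mathbf r}_\infty=O(M^{-5})$. Since $\norm{\mathbf r}_1\leq1$ and $\wmin(H)\leq M$,
\[
\norm{\bom}_2^2=O\bigl(\norm{\mathbf v}_2^2+M^{-5}\bigr)=O(1/\wmin(H)).
\]
This proves part 2.

\end{document}
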